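# The largest possible ranks in a low-rank basis of a matrix subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only the dimension of a matrix subspace is known, how large can the ranks in its lowest-rank basis be? The answer is known for the smallest and for the largest of these ranks, where it amounts to the dimension of determinantal varieties and to Gerstenhaber's theorem. We determine the exact worst case of every one of them, for all matrix sizes and dimensions, over any algebraically closed field. Using an integrality argument from K-theory, we show that the same formula is asymptotically correct for real subspaces. We also give a polynomial-time algorithm with a guaranteed sum of ranks, and show that generic subspaces do not maximize this sum, even to leading order. An application is the sharp bound on the dimension of the $r$-reflexive closure of an operator space.

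## 1 Introduction

Let $\mathbb F$ be a field and $m\le n$. Let $\mathcal M\subseteq\mathbb F^{m\times n}$ be a subspace of dimension $d\ge1$ and codimension $c=mn-d$. Nakatsukasa, Soma and Uschmajew [14] introduced, for $\mathbb F=\mathbb R$, the *low-rank basis problem*

$$
\text{minimize}\quad \operatorname{rank}X_1+\dots+\operatorname{rank}X_d\qquad\text{subject to}\quad\operatorname{span}\{X_1,\dots,X_d\}=\mathcal M. \tag{1}
$$

They proved that a greedy choice solves (1), and that all optimal bases have the same sorted ranks $r_1(\mathcal M)\le\dots\le r_d(\mathcal M)$. Their argument works over any field. If $\mathcal M_r$ denotes the span of the matrices of rank at most $r$ in $\mathcal M$, it gives

$$
r_i(\mathcal M)=\min\{r:\dim\mathcal M_r\ge i\}. \tag{2}
$$

Thus the $r_i$ resemble the successive minima of a lattice. We ask how large they can be for given $m$, $n$ and $d$.

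For sparse bases of a subspace of $\mathbb R^n$ the corresponding question is easy. Gaussian elimination gives basis vectors with at most $c+1$ nonzero entries, and a generic subspace allows nothing better. Matrices behave differently. A generic complex subspace of $n\times n$ matrices with $d\approx n^2/2$ has a basis of matrices of rank about $0.29n$. The span of the identity and the strictly upper triangular matrices has about the same dimension, but each of its bases contains a matrix of rank $n$.

Three special cases have been settled, in different languages.

- Over an algebraically closed field, the largest value of $r_1$ is the least $r$ with $(m-r)(n-r)<d$; see Roth [16].
- The largest value of $r_d$ is the largest $r\le m$ with $\binom{r+1}2\le c+1$. This follows from results of Meshulam [13] and de Seguins Pazzis [17] on affine matrix spaces, which generalize Gerstenhaber's theorem on nilpotent spaces [8].
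- Ambrozie, Kuzma and Müller [1] proved, in dual form, that $\operatorname{codim}\mathcal M_1\le\binom{c+1}2$ over an algebraically closed field.

We are not aware of a sharp result between these cases. Over $\mathbb R$, even the largest value of $r_1$ is known exactly only for special parameters [15, 18].

### 1.1 Our contribution

List the cells of an $m\times n$ matrix antidiagonal by antidiagonal, starting in the upper left corner, and discard the last $i-1$ cells. If $\ell_j$ cells remain on the $j$th antidiagonal, put

$$
\rho_i=\min\Big\{r:\ \sum_j\min(r,\ell_j)>c\Big\},\qquad 1\le i\le d. \tag{3}
$$

Our first result (Theorem 5) is that, over an algebraically closed field,

$$
\max_{\dim\mathcal M=d}r_i(\mathcal M)=\rho_i\qquad\text{for all }m,n,d,i.
$$

For $m=n=4$ and $d=8$ these numbers are $2,2,2,2,2,3,3,3$. For large $m=n$ and $d\approx n^2/2$ one finds $\rho_1\approx0.29n$, $\rho_{d/2}\approx0.47n$ and $\rho_d\approx n$.

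The formula fails over $\mathbb R$: the span of the $2\times2$ rotations has $r_1=2$, while $\rho_1=1$. Our second result (Theorem 7) limits this failure. The upper bound holds over $\mathbb R$ after the index $i$ is shifted by $O(n^{3/2})$ and the rank by one. In particular, the real worst case is $\rho_i+O(n^{3/4})$, uniformly in $m$, $d$ and $i$.

Both proofs begin by reducing an arbitrary subspace to a rank-metric code on a Ferrers diagram. The complex case then follows from a dimension count. In the real case we replace that count by a divisibility condition on a binomial determinant, and show that the determinant can be chosen with few factors of two.

### 1.2 Applications

**Guarantees for the low-rank basis problem.** The algorithm in [14] comes with a local convergence analysis, but without a bound on the ranks it returns. We show that a basis of average rank at most $1+c/n$ can always be computed in polynomial time (Theorem 13). We also exhibit subspaces for which the optimal value of (1) exceeds that of all generic complex subspaces by a constant factor (Proposition 14).

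**Reflexive closures.** The $r$-reflexive closure $\operatorname{Ref}_r(\mathcal S)$ of a matrix space $\mathcal S$ consists of the matrices that agree, on each subspace of dimension at most $r$, with some element of $\mathcal S$. Li and Pan [12] showed that it equals $\mathcal S$ when $r\ge\lfloor\sqrt{2\dim\mathcal S}\rfloor$, and [1] gives its largest dimension for $r=1$. Corollary 6 gives the largest dimension for every $r$.

### 1.3 Outline and notation

Section 2 contains the reduction to Ferrers diagrams. Sections 3 and 4 treat algebraically closed fields and the real field. Section 5 concerns the sum of the ranks.

**Notation.** A *cell* is a pair $(a,b)$ of positive integers, and $[k]=\{1,\dots,k\}$. The antidiagonal $D_j$ consists of the $j$ cells with $a+b=j+1$. A *Ferrers diagram* is a finite set $\lambda$ of cells that contains $[a]\times[b]$ whenever it contains $(a,b)$. We write $\mathbb F^\lambda$ for the matrices supported on $\lambda$, and

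$$
\ell_j(\lambda)=|\lambda\cap D_j|,\qquad \phi_r(\lambda)=\sum_j\min(r,\ell_j(\lambda)).
$$

The first $s$ cells in the list of Section 1.1, with each antidiagonal read from the top, form a Ferrers diagram $T_s$. Thus $\rho_i$ is the least $r$ with $\phi_r(T_{mn-i+1})>c$. A matrix space is *$r$-free* if it contains no nonzero matrix of rank at most $r$.

## 2 Reduction to Ferrers diagrams

In this section $\mathbb F$ is any infinite field. The first lemma is a matrix version of the standard fact that generic initial ideals are Borel-fixed [6, Sec. 15.9].

**Lemma 1.** *For every subspace $\mathcal N\subseteq\mathbb F^{m\times n}$ there are invertible matrices $P,Q$ and a Ferrers diagram $\lambda\subseteq[m]\times[n]$ with $P\mathcal NQ\oplus\mathbb F^\lambda=\mathbb F^{m\times n}$.*

*Proof.* Given bases $u_1,\dots,u_m$ and $v_1,\dots,v_n$, order the matrices $u_av_b^T$ lexicographically in $(a,b)$. Let $f_k$ be the dimension of the span of $\mathcal N$ and the first $k$ of them. Each $f_k$ is maximal on a nonempty Zariski open set of pairs of bases. Since $\mathbb F$ is infinite, we can choose bases for which all $f_k$ are maximal and remain so after any permutation of either basis.

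Call $(a,b)$ *dependent* if $u_av_b^T$ lies in the span of $\mathcal N$ and its predecessors. The $f_k$ determine the dependent cells, so these cells are the same for all permuted bases.

Let $(a,b)$ be dependent. If $b<n$, exchanging $v_b$ and $v_{b+1}$ shows that $u_av_{b+1}^T$ lies in the span of $\mathcal N$ and the predecessors of $u_av_b^T$. If $a<m$, exchanging $u_a$ and $u_{a+1}$ shows that

$$
u_{a+1}v_b^T\in\mathcal N+\operatorname{span}\{u_kv_l^T:k<a\}+\operatorname{span}\{u_{a+1}v_l^T:l<b\}.
$$

So $(a,b+1)$ and $(a+1,b)$ are dependent too. Hence the cells that are not dependent form a Ferrers diagram, and their matrices span a complement of $\mathcal N$. A change of bases completes the proof. ∎

**Proposition 2.** *Let $\mathcal N$ be a subspace with $\mathcal M_r\subseteq\mathcal N\subseteq\mathcal M$. There is a Ferrers diagram $\lambda\subseteq[m]\times[n]$ with $|\lambda|=mn-\dim\mathcal N$ such that $\mathbb F^\lambda$ has an $r$-free subspace of codimension $c$.*

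*Proof.* By Lemma 1 we may assume $\mathcal N\oplus\mathbb F^\lambda=\mathbb F^{m\times n}$. Then $\mathcal M\cap\mathbb F^\lambda$ has codimension $c$ in $\mathbb F^\lambda$. Its elements of rank at most $r$ lie in $\mathcal N\cap\mathbb F^\lambda=0$. ∎

Such subspaces are the Ferrers diagram codes of Etzion and Silberstein [7]. We have no control over the shape of $\lambda$, so we need to compare diagrams of equal size.

**Lemma 3.** *Let $\lambda\subseteq[m]\times[n]$ be a Ferrers diagram.*

*(i) If $j\le J$, then $\ell_j(\lambda)\ge\min(j,\ell_J(\lambda))$.*

*(ii) If $\ell_{r+1}(\lambda)\le r$, then $\lambda$ is covered by $r$ lines (rows or columns). In particular, all matrices in $\mathbb F^\lambda$ have rank at most $r$.*

*(iii) $\phi_r(\lambda)\ge\phi_r(T_{|\lambda|})$.*

*(iv) If $r\le m$ and $s+m\le mn$, then $\phi_r(T_{s+m})\ge\phi_r(T_s)+r$.*

*Proof.* (i) If $D_{j+1}\subseteq\lambda$, then $\ell_j(\lambda)=j$. Otherwise choose $(a_0,b_0)\in D_{j+1}\setminus\lambda$. The map

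$$
\sigma(a,b)=\begin{cases}(a,b-1),&a<a_0,\\(a-1,b),&a>a_0\end{cases} \tag{4}
$$

injects $\lambda\cap D_{j+1}$ into $\lambda\cap D_j$. Thus $\ell_j\ge\min(j,\ell_{j+1})$, and we iterate.

(ii) If $(a_0,b_0)\in D_{r+1}\setminus\lambda$, take the first $a_0-1$ rows and the first $b_0-1$ columns.

(iii) For every diagram and every $J\ge0$,

$$
\phi_r(\lambda)\le\sum_{j\le J}\min(r,j)+\sum_{j>J}\ell_j(\lambda). \tag{5}
$$

Let $J$ be the last index with $\ell_J(\lambda)>r$, or $J=0$ if there is none. By (i), equality holds in (5). Now apply (5) to $T_{|\lambda|}$, which has at most as many cells beyond $D_J$ as $\lambda$.

(iv) Mark the first $r$ listed cells of each antidiagonal, or all of them if there are fewer. Then $\phi_r(T_s)$ counts the marked cells of $T_s$. Consider $m$ consecutive cells of the list. If the unmarked ones lie on a single antidiagonal, there are at most $m-r$ of them. If they meet two antidiagonals, all $r$ marked cells of the later one are among our $m$ cells. ∎

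## 3 The exact worst case over an algebraically closed field

The following estimate is known in essence. Gruica and Ravagnani [9, Theorem 2.15] obtained $\phi_r(\lambda)$ as the degree of the polynomial that counts rank-$r$ matrices on $\lambda$ over finite fields. We give a direct proof of the inequality we need.

**Lemma 4.** *Let $\mathbb F$ be algebraically closed and $\lambda$ a Ferrers diagram. If $\mathbb F^\lambda$ has an $r$-free subspace of codimension $c$, then $\phi_r(\lambda)\le c$.*

*Proof.* A closed cone of dimension greater than $c$ meets every subspace of codimension $c$ nontrivially. So it suffices to show that the matrices of rank at most $r$ in $\mathbb F^\lambda$ form a variety of dimension at least $\phi_r(\lambda)$. We use induction on $r$, and may assume $r\ge1$ and $\lambda\ne\emptyset$.

Choose $(a,b)\in\lambda$ with $J=a+b-1$ maximal. Row $a$ and column $b$ together contain exactly $J$ cells of $\lambda$. Delete them and close the gaps to obtain a diagram $\lambda'$. The rectangle $[a]\times[b]$ becomes $[a-1]\times[b-1]$, and every cell outside it moves to the preceding antidiagonal. Hence $\ell_{j-1}(\lambda')=\ell_j(\lambda)-1$ for $1\le j\le J$, and

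$$
\phi_r(\lambda)=J+\phi_{r-1}(\lambda').
$$

Choose the $J$ deleted entries freely, with a nonzero entry at $(a,b)$. They extend uniquely to a rank-one matrix, which is supported on $[a]\times[b]\subseteq\lambda$. Add any matrix of rank at most $r-1$ supported on the undeleted cells. This parametrization is injective, and the induction hypothesis for $\lambda'$ gives the claim. ∎

**Theorem 5.** *Let $1\le i\le d\le mn$.*

*(a) If $\mathbb F$ is algebraically closed, every $d$-dimensional subspace $\mathcal M\subseteq\mathbb F^{m\times n}$ satisfies $r_i(\mathcal M)\le\rho_i$.*

*(b) Over every infinite field there is a $d$-dimensional subspace with $r_i(\mathcal M)\ge\rho_i$.*

*Proof.* (a) Put $r=\rho_i$ and apply Proposition 2 with $\mathcal N=\mathcal M_r$. By Lemmas 3(iii) and 4,

$$
\phi_r(T_{|\lambda|})\le\phi_r(\lambda)\le c<\phi_r(T_{mn-i+1}).
$$

Hence $|\lambda|\le mn-i$, that is, $\dim\mathcal M_r\ge i$.

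(b) We use Roth's diagonal construction [16] on part of the matrix and leave the other entries free. Put $r=\rho_i-1$ and $T=T_{mn-i+1}$. Choose distinct $\theta_1,\dots,\theta_m\in\mathbb F$, and impose for every $j$ the Vandermonde equations

$$
\sum_{(a,b)\in T\cap D_j}\theta_a^{\,k}X_{ab}=0,\qquad 0\le k<\min(r,\ell_j(T)). \tag{6}
$$

There are $\phi_r(T)\le c$ equations, so the solutions contain a $d$-dimensional subspace $\mathcal M$.

Suppose that $X\in\mathcal M$ does not vanish on $T$, and let $D_j$ be its first nonzero antidiagonal. Since $T$ is an initial segment of the list, $X$ does not vanish on $T\cap D_j$. By (6) it has more than $r$ nonzero entries there. Their rows and columns carry a nonsingular triangular submatrix, so $\operatorname{rank}X>r$.

Thus $\mathcal M_r$ is supported on the $i-1$ cells outside $T$, and $r_i(\mathcal M)>r$ by (2). ∎

**Corollary 6.** *Let $\mathbb F$ be algebraically closed, $r\ge1$, and let $\mathcal S\subseteq\mathbb F^{m\times n}$ have dimension $c\ge\binom{r+1}2$. Write $c+\binom r2=rJ+e$ with $0\le e<r$. Then*

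$$
\dim\operatorname{Ref}_r(\mathcal S)\le\binom{J+1}2+e,
$$

*and the bound is attained whenever $m>J$.*

*Proof.* Let $\mathcal M=\mathcal S^\perp$ for the pairing $\operatorname{tr}(A^TX)$. A matrix agrees with an element of $\mathcal S$ on a subspace $V$ exactly when it annihilates the elements of $\mathcal M$ with row space in $V$. Hence $\operatorname{Ref}_r(\mathcal S)=\mathcal M_r^\perp$. By Proposition 2 and Lemma 4, its dimension is $|\lambda|$ for a diagram with $\phi_r(\lambda)\le c$.

Put $s=\binom{J+1}2+e$, and note that $J\ge r$. In any rectangle with both sides greater than $J$ we have $\phi_r(T_s)=c$ and $\phi_r(T_{s+1})=c+1$. Lemma 3(iii), applied in such a rectangle containing $\lambda$, gives $|\lambda|\le s$. Equality holds when $\mathcal M$ is the solution space of (6) with $T=T_s$. ∎

For smaller $c$ the same argument gives $\operatorname{Ref}_r(\mathcal S)=\mathcal S$. The case $r=1$ of the corollary is the bound of [1], and the cases $i=1$ and $i=d$ of Theorem 5 are the other two results recalled in the introduction.

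## 4 Real subspaces

A real variety need not meet a linear space of complementary dimension, so Lemma 4 is not available over $\mathbb R$. The usual remedy is to show that a degree is odd, as in [18], but this works only for special parameters. Our argument tolerates even integers, at a cost proportional to their 2-adic order.

**Theorem 7.** *Every $d$-dimensional subspace $\mathcal M\subseteq\mathbb R^{m\times n}$ satisfies*

$$
r_i(\mathcal M)\le\rho_{i'}+1,\qquad i'=\min\big(d,\ i+\lceil18n^{3/2}\rceil\big).
$$

**Corollary 8.** *The maximum of $r_i(\mathcal M)$ over all $d$-dimensional subspaces of $\mathbb R^{m\times n}$ lies between $\rho_i$ and $\rho_i+6n^{3/4}+3$.*

These statements are meant for large matrices, and we have not optimized the constants. The proofs are completed in Section 4.3.

### 4.1 An integrality condition

Fix $p\ge1$. For integers $\alpha,\beta\ge0$, let $w(\alpha,\beta)\in\mathbb Z^p$ be the vector whose $k$th entry is the coefficient of $\zeta^{\beta-k}$ in the power series $(1-\zeta)^{-\alpha}$. For a set $I$ of $p$ cells $(\alpha_k,\beta_k)$, put

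$$
\Delta(I)=\big|\det[w(\alpha_1,\beta_1),\dots,w(\alpha_p,\beta_p)]\big|,\qquad
\omega(I)=\sum_{k=1}^p(\alpha_k+\beta_k-1)-\binom p2 .
$$

We write $\operatorname{ord}_2$ for the exponent of $2$ in a nonzero integer.

The next proof follows the spinor method of the non-embedding theorems of Atiyah and Hirzebruch [4]. Theorems of that kind were applied to measurements of low-rank Hermitian matrices in [11]. We use the following standard facts about complex K-theory and Clifford algebras [2, 3].

- The ring $K(\prod_k\mathbb{CP}^{N_k-1})$ is $\mathbb Z[t_1,t_2,\dots]/((1-t_k)^{N_k})$, where $t_k$ is the class of the $k$th tautological line bundle.
- Let $U$ be open in a compact manifold $Z$. A complex of vector bundles on $U$ that is exact off a compact set defines a class in $K(Z)$. This construction commutes with tensoring by bundles on $Z$. If the complex extends to $Z$ and is exact outside $U$, its class is the alternating sum of the terms of the extension.
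- The complex Clifford algebra of $\mathbb R^c$ has a module of dimension $2^{\lfloor c/2\rfloor}$. The complex Clifford bundle of the real bundle underlying a Hermitian bundle $E$ is $\operatorname{End}(\Lambda^\bullet E)$.

**Lemma 9.** *Let $\lambda\subseteq[m]\times[n]$ be a Ferrers diagram, and let $\mathcal C\subseteq\mathbb R^\lambda$ be $2p$-free of codimension $c$. If $(2\alpha_k,2\beta_k)\in\lambda$ for all $k$ and $\Delta(I)\ne0$, then*

$$
4\omega(I)\le c+2p+2\operatorname{ord}_2\Delta(I).
$$

*Proof.* Let $Z=\prod_k\mathbb{CP}^{2\beta_k-1}$, with tautological line bundles $L_k$, and let $E=\bigoplus_kL_k^{\oplus2\alpha_k}$. We write a vector of $E$ over $([z_1],\dots,[z_p])$ as $(u_kz_k^T)_k$, where $u_k\in\mathbb C^{2\alpha_k}\subseteq\mathbb C^m$ and $z_k\in\mathbb C^{2\beta_k}\subseteq\mathbb C^n$. The matrix

$$
X=\operatorname{Re}\sum_ku_kz_k^T
$$

lies in $\mathbb R^\lambda$ and has rank at most $2p$. Passing to the quotient gives a real-linear bundle map $E\to\mathbb R^\lambda/\mathcal C\cong\mathbb R^c$.

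Let $Y\subseteq Z$ be the compact set defined by

$$
z_k^Tz_l=0\quad(k\le l),\qquad \bar z_k^{\,T}z_l=0\quad(k<l). \tag{7}
$$

Over $Y$ we have $X\bar z_l=\frac12\|z_l\|^2u_l$, so $X=0$ forces all $u_l=0$. Since $\mathcal C$ is $2p$-free, the bundle map is injective over $Y$, and hence over an open set $U\supseteq Y$.

By polar decomposition we may take the map to be isometric over $U$. With $s=\lfloor c/2\rfloor$, the trivial bundle of rank $2^s$ on $U$ is then a module over $\operatorname{End}(\Lambda^\bullet E)$. It is therefore isomorphic to $\Lambda^\bullet E\otimes G$, where $G$ is the bundle of module homomorphisms from $\Lambda^\bullet E$ into it.

The equations (7) form a section of the dual of $\bigoplus_{k\le l}L_k\otimes L_l\oplus\bigoplus_{k<l}\bar L_k\otimes L_l$. The Koszul complex of this section is exact off $Y$ and has class

$$
\eta=\prod_k(1-t_k^2)\prod_{k<l}(1-t_kt_l)(1-t_k^{-1}t_l).
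$$

Tensoring its restriction to $U$ with $G$ gives a class $g\in K(Z)$ with

$$
2^s\eta=g\prod_k(1+t_k)^{2\alpha_k}.
$$

Put $y_k=2-t_k-t_k^{-1}=-(1-t_k)^2/t_k$. This element is nilpotent, and

$$
(1+t_k)^2=t_k(4-y_k),\qquad(1-t_kt_l)(1-t_k^{-1}t_l)=t_l(y_k-y_l).
$$

The $t_k$ are units and $K(Z)$ is torsion-free. Thus the element

$$
\xi=2^s\prod_{k<l}(y_k-y_l)\prod_k(1-t_k^2)(4-y_k)^{-\alpha_k}
$$

of $K(Z)\otimes\mathbb Q$ lies in $K(Z)$.

In one variable, $f\mapsto\operatorname{Res}_{t=1}f\,y^{-\beta}t^{-2}\,dt$ is a well-defined integer-valued functional on $\mathbb Z[t]/(1-t)^{2\beta}$. We have $dy=(1-t^2)t^{-2}dt$, and $y$ has a double zero at $t=1$. So the functional sends $(1-t^2)y^j$ to $2$ if $j=\beta-1$, and to $0$ otherwise. Applying it to $\xi$ in each variable shows that $2^{s+p}$ times the coefficient of $\prod_ky_k^{\beta_k-1}$ in

$$
\prod_{k<l}(y_k-y_l)\prod_k(4-y_k)^{-\alpha_k}
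$$

is an integer. Substitute $y_k=4\zeta_k$ and expand the first product as a Vandermonde determinant. The coefficient is then seen to be $\pm4^{-\omega(I)}\Delta(I)$. Hence $2\omega(I)\le s+p+\operatorname{ord}_2\Delta(I)$. ∎

### 4.2 Choosing the cells

We need a set $I$ with large $\omega(I)$ and small $\operatorname{ord}_2\Delta(I)$. On a single antidiagonal the determinant factors, which lets us control its order.

**Lemma 10.** *Let $h$ be a power of two. Let $I\subseteq D_J$ have $p$ cells and be a disjoint union of runs of $h$ consecutive cells and at most one shorter run. Then $\Delta(I)\ne0$ and*

$$
\operatorname{ord}_2\Delta(I)\le2p\log_2J+\frac{pJ}{2h}.
$$

*Proof.* For $(\alpha,\beta)\in D_J$ and $k\le p\le J$, the $k$th entry of $w(\alpha,\beta)$ is

$$
\binom{J-k}{\alpha-1}=\frac{(J-k)!}{(\alpha-1)!\,(\beta-1)!}\,(\beta-1)(\beta-2)\cdots(\beta-k+1).
$$

The last product is monic of degree $k-1$ in $\beta$. Therefore

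$$
\Delta(I)=\prod_{k=1}^p\frac{(J-k)!}{(\alpha_k-1)!\,(\beta_k-1)!}\ \prod_{k<l}|\beta_k-\beta_l|\ne0.
$$

Let $N_q$ be the number of pairs $k<l$ with $\beta_k\equiv\beta_l\pmod q$. By Legendre's formula, $\operatorname{ord}_2\Delta(I)$ is the sum, over $q=2,4,8,\ldots$ with $q<J$, of

$$
N_q+\sum_k\Big(\Big\lfloor\frac{J-k}q\Big\rfloor-\Big\lfloor\frac{\alpha_k-1}q\Big\rfloor-\Big\lfloor\frac{\beta_k-1}q\Big\rfloor\Big)\ \le\ N_q-\frac1q\binom p2+2p.
$$

If $q\le h$, each residue class contains at most $\lceil p/q\rceil\le1+(p-1)/q$ of the $\beta_k$, so $N_q\le\binom p2/q$. If $q>h$, each class contains at most $1+J/q$ of them, so $N_q\le pJ/(2q)$. Summing over $q$ gives the claim. ∎

Next we move the cells outwards without changing the determinant.

**Lemma 11.** *Let $\nu$ be a Ferrers diagram with $\tau$ cells beyond $D_J$, and let $\nu\cap D_J\subsetneq I\subseteq D_J$ with $|I|=p$. There is a set $I'\subseteq I\cup\nu$ of $p$ cells with*

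$$
\Delta(I')=\Delta(I),\qquad\omega(I')=pJ-\binom p2+\tau.
$$

*Proof.* For every cell, the definition of $w$ gives Pascal's rule

$$
w(\alpha,\beta)=w(\alpha-1,\beta)+w(\alpha,\beta-1).
$$

Here $w(\alpha,0)=0$, and $w(0,\beta)=0$ for $\beta>p$. Note that $J\ge p$.

We modify $I$ in rounds $j=J,J+1,\dots$. At the start of round $j$, the current set contains $\nu\cap D_j$ and no cell beyond $D_j$. Since $\nu$ does not contain $D_J$, it misses a cell of $D_{j+1}$. Define $\sigma$ from that cell as in (4). Go through the cells $x\in\nu\cap D_{j+1}$ in order of increasing distance from the missing cell, and replace $\sigma(x)$ by $x$.

Pascal's rule reads $w(x)=w(\sigma(x))+w(x')$. If $x'$ has a zero coordinate, then $w(x')=0$. Otherwise $x'\in\nu\cap D_j$, and $x'$ can only be replaced by the cell next to $x$ on the side away from the missing cell. That cell has not yet been treated, so $x'$ is still in the current set.

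Each replacement therefore preserves $\Delta$. It increases $\omega$ by one, and there are $\tau$ replacements in all. ∎

### 4.3 Proof of the real bound

We can now give a real counterpart of Lemma 4.

**Proposition 12.** *Let $r=2p\ge2$, and let $\lambda\subseteq[m]\times[n]$ be a Ferrers diagram. If $\mathbb R^\lambda$ has an $r$-free subspace $\mathcal C$ of codimension $c$, then there is a Ferrers diagram $\lambda'\subseteq\lambda$ with*

$$
|\lambda'|\ge|\lambda|-12n^{3/2},\qquad\phi_r(\lambda')\le c+5r\sqrt n.
$$

*Proof.* Let $h$ be the power of two with $\sqrt n\le h<2\sqrt n$. Define three Ferrers diagrams by

$$
\begin{aligned}
\mu&=\{(\alpha,\beta):(2h\lceil\alpha/h\rceil,\,2h\lceil\beta/h\rceil)\in\lambda\},\\
\nu&=\{(\alpha,\beta):(\alpha,\beta+h)\in\mu\},\\
\lambda'&=\{(a,b):(\lceil a/2\rceil,\lceil b/2\rceil)\in\nu\}.
\end{aligned}
$$

Then $\nu\subseteq\mu$, and both are unions of blocks of the $h\times h$ grid. Moreover $\ell_j(\nu)\le\ell_{j+h}(\mu)$. If $(\alpha,\beta)\in\mu$, then $(2\alpha,2\beta)\in\lambda$, so $\lambda'\subseteq\lambda$. A cell $(a,b)$ lies in $\lambda'$ whenever $(a+2h,b+4h)\in\lambda$. Hence $|\lambda'|\ge|\lambda|-6hn$, which gives the first inequality.

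Suppose first that $\ell_{p+1}(\nu)\le p$. By Lemma 3(ii), $\nu$ is covered by $p$ lines, so $\lambda'$ is covered by $2p$ lines. Then $\mathcal C\cap\mathbb R^{\lambda'}=0$, and $\phi_r(\lambda')\le|\lambda'|\le c$.

Otherwise $\ell_{p+1+h}(\mu)>p$, and Lemma 3(i) gives $\ell_j(\mu)\ge p$ for $p\le j\le p+h$. So there is a largest multiple $J$ of $h$ with $\ell_J(\mu)\ge p$. It satisfies $p\le J\le n$ and $\ell_J(\nu)\le\ell_{J+h}(\mu)<p$.

As $h$ divides $J$, the grid blocks cut $D_J$ into runs of exactly $h$ cells. Both $\nu\cap D_J$ and $\mu\cap D_J$ are unions of these runs. Hence we can choose $I$ as in Lemma 10 with $\nu\cap D_J\subsetneq I\subseteq\mu\cap D_J$. Lemma 11 turns it into a set $I'\subseteq\mu$ with

$$
\omega(I')=pJ-\binom p2+\tau,\qquad\operatorname{ord}_2\Delta(I')\le p\big(2\log_2n+\tfrac12\sqrt n\big)\le3p\sqrt n,
$$

where $\tau$ counts the cells of $\nu$ beyond $D_J$.

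The diagram $\lambda'$ has at most $4\tau$ cells beyond $D_{2J+1}$. By (5) and Lemma 9,

$$
\phi_r(\lambda')\le2p(2J+1)-\binom{2p}2+4\tau=4\omega(I')+p\le c+3p+6p\sqrt n\le c+5r\sqrt n.\qquad∎
$$

*Proof of Theorem 7.* If $i'=d$, it suffices to prove $r_d(\mathcal M)\le\rho_d$. This is known [17], and it also follows from Section 2. Put $r=\rho_d$ and suppose $\mathcal M_r\ne\mathcal M$. Apply Proposition 2 to a hyperplane of $\mathcal M$ containing $\mathcal M_r$. We obtain a diagram $\lambda$ with $c+1$ cells that supports a matrix of rank greater than $r$. But $\phi_r(\lambda)\ge\phi_r(T_{c+1})>c$ forces $\ell_j(\lambda)\le r$ for all $j$. This contradicts Lemma 3(ii).

Now let $i'<d$, and let $r$ be the even number in $\{\rho_{i'},\rho_{i'}+1\}$. We may assume $r<m$. Suppose that $\dim\mathcal M_r<i$. Propositions 2 and 12 give a diagram $\lambda'$ with $\phi_r(\lambda')\le c+5r\sqrt n$ and

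$$
|\lambda'|\ge mn-i+1-12n^{3/2}\ge(mn-i'+1)+m\lceil5\sqrt n\,\rceil.
$$

By Lemma 3(iii) and (iv),

$$
\phi_r(\lambda')\ge\phi_r(T_{mn-i'+1})+5r\sqrt n>c+5r\sqrt n,
$$

a contradiction. ∎

*Proof of Corollary 8.* The lower bound is Theorem 5(b). For the upper bound put $k=i'-i$, $u=\lceil\sqrt{2k}\,\rceil$, $r=\rho_i$ and $T=T_{mn-i'+1}$. Deleting a cell lowers $\phi_r$ by at most one, so $\phi_r(T)>c-k$.

If all $\ell_j(T)\le r+u$, then $\phi_{r+u}(T)=|T|>c$. Otherwise $\ell_j(T)=j$ for $j\le r+u$ by Lemma 3(i), and $\phi_{r+u}(T)\ge\phi_r(T)+\binom{u+1}2>c$. In both cases $\rho_{i'}\le\rho_i+u\le\rho_i+6n^{3/4}+2$. Now apply Theorem 7. ∎

## 5 Bounding the sum of ranks via greedy elimination

The extremal subspace in Theorem 5 depends on $i$, so the objective in (1) needs a separate discussion.

### 5.1 An algorithm with a guarantee

Let $\mathbb F$ be any field. For $S\subseteq[m]$, let $V_S$ be the space of matrices supported on the rows in $S$. Let $f(S)$ be the dimension of the image of $V_S$ in $\mathbb F^{m\times n}/\mathcal M$.

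> **Algorithm 1: Greedy elimination**
>
> **Input:** a subspace $\mathcal M$. **Output:** a basis $\mathcal B$ of $\mathcal M$.
>
> 1. Renumber the rows greedily so that $f([r])\ge f([r-1]\cup\{j\})$ whenever $j\ge r$. Set $\mathcal B=\emptyset$.
> 2. For $r=1,\dots,m$, and for $j=r,\dots,m$ within round $r$, compute a basis of $\mathcal M\cap V_{[r-1]\cup\{j\}}$. Add its elements to $\mathcal B$ one at a time, skipping those already in the span of $\mathcal B$.

The algorithm needs $O(m^2)$ Gaussian eliminations.

**Theorem 13.** *Algorithm 1 returns a basis of $\mathcal M$ whose ranks sum to at most*

$$
\min\Big\{d\Big(1+\frac cn\Big),\ n\Big\lfloor\frac{(m+1)^2}4\Big\rfloor\Big\}.
$$

*Proof.* Put $a_0=n$ and $a_r=f([r])-f([r-1])$. Submodularity of $f$ and the greedy order give $a_0\ge a_1\ge\dots\ge a_m\ge0$. Also $a_1+\dots+a_m=c$.

Let $\mathcal N_r$ be the span of $\mathcal B$ after round $r$. Modulo $\mathcal N_r$, the space $V_{[r-1]}$ has dimension $f([r-1])$, and each remaining row adds at most $a_r$. Subtracting $c$ from the resulting bound on the codimension gives

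$$
d-\dim\mathcal N_r\le\sum_{j>r}(a_r-a_j).
$$

This also holds for $r=0$, with $\mathcal N_0=0$. For $r=m$ it shows that $\mathcal B$ is a basis.

Matrices added in round $r$ have rank at most $r$. With $c_t=|\{j\ge1:a_j\ge t\}|$, the sum of ranks is therefore at most

$$
\sum_{r=0}^{m-1}(d-\dim\mathcal N_r)\le\sum_{0\le r<j\le m}(a_r-a_j)=\sum_{t=1}^n(c_t+1)(m-c_t).
$$

Each term is at most $\lfloor(m+1)^2/4\rfloor$. Since $\sum_tc_t=c$, concavity also bounds the sum by $n(1+c/n)(m-c/n)=d(1+c/n)$. ∎

Over a finite field, Delsarte [5] constructed $k$-free subspaces of codimension $kn$ for every $0\le k<m$. They attain the first bound, and for $k=\lfloor(m-1)/2\rfloor$ also the second. So the largest optimal value of (1) over a finite field is exactly $n\lfloor(m+1)^2/4\rfloor$.

### 5.2 Comparison with generic subspaces

A generic complex subspace has $r_1=\dots=r_d=\rho_1$. Indeed, it contains no nonzero matrix of smaller rank for dimension reasons. Its matrices of rank $\rho_1$ span it, because a nonempty general linear section of an irreducible nondegenerate projective variety is nondegenerate [10, Lecture 18]. For $m=n$, the generic optimal value of (1) is therefore

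$$
d\big(n-\lfloor\sqrt{d-1}\rfloor\big)\le\big(\tfrac4{27}+o(1)\big)n^3,\qquad\tfrac4{27}=0.148\ldots
$$

Unlike in the sparse basis problem, this is not the worst case.

**Proposition 14.** *Over every infinite field there are subspaces of $\mathbb F^{n\times n}$ for which the optimal value of (1) is at least $\big(\frac{159}{1024}-o(1)\big)n^3$, where $\frac{159}{1024}=0.155\ldots$*

*Proof.* For $1\le j<2n$ put $\ell_j=\min(j,2n-j)$ and $e_j=\min(\lfloor3n/8\rfloor,\lfloor n-j/2\rfloor)$. Define $\mathcal M$ by $\min(e_j,\ell_j)$ Vandermonde equations on the $j$th antidiagonal, as in (6).

The $e_j$ are nonincreasing. So the argument for Theorem 5(b) shows that $\mathcal M_r$ vanishes on every $D_j$ with $e_j\ge r$. By (2),

$$
\sum_ir_i(\mathcal M)=\sum_{r\ge0}(d-\dim\mathcal M_r)\ge\sum_j(e_j+1)\max(\ell_j-e_j,0).
$$

With $\gamma=3/8$, the last sum divided by $n^3$ tends to

$$
\int_\gamma^1\gamma(x-\gamma)\,dx+\int_{2\gamma}^1\gamma(x-\gamma)\,dx+\int_0^{2\gamma}\frac{x^2}4\,dx=\gamma(1-\gamma)^2+\frac{\gamma^3}6=\frac{159}{1024}.\qquad∎
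$$

For real and complex square matrices, the largest optimal value of (1) thus lies asymptotically between $0.155n^3$ and $0.25n^3$. We have not determined the constant, and leave it as an open problem.
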